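# Bagging with the Right Sampling Ratio Makes the Lasso Nearly Bayes Optimal When Measurements Are Scarce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chin and Tran observed that, with few measurements, the bagged Lasso beats the optimally tuned Lasso, especially when the bootstrap size $L$ is below the number of measurements $m$. We prove that properly tuned Bagging is then nearly the best of all estimators. Consider $s$-sparse signals in $\mathbb R^n$, Gaussian measurements, an SNR of at most 0 dB, and $m=rm^*$, where $m^*=2s\log(n/s)(1+1/\mathrm{SNR})$ and $r<1/3$. No estimator can guarantee to explain more than a fraction $(\frac12+o(1))(s/n)^{1-2r}$ of the signal energy. With ratio $L/m\approx r/(1-3r)$ and an explicit penalty, Bagging attains this limit up to the factor $\sqrt{1-r^2/(1-2r)^2}$, for every $s$-sparse signal of the given energy. As $r\to0$, it computes the spike-and-slab posterior mean.

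We also find the exact polynomial order of the explained energy as a function of the sampling ratio and the number of estimates $K$. The tuned Lasso misses the limit by a power of $n/s$. So does conventional Bagging, unless $r=1/4$. The optimal ratio is below one exactly when $m<m^*/4$.

## I. Introduction

Sparse regression estimates a vector $x^\star\in\mathbb R^n$ with few non-zero entries from measurements $y=Ax^\star+z\in\mathbb R^m$. The standard method is the Lasso [2],
$$\min_x\ \lambda\|x\|_1+\tfrac12\|y-Ax\|_2^2 .$$
Its theory mostly concerns the case in which $m$ is large enough for accurate recovery. With fewer measurements, the question is how much of the signal can still be explained.

Bagging [3] averages estimates computed from bootstrap samples. Liu, Chin and Tran [1] applied it to the Lasso with an adjustable sampling ratio. At an SNR of 0 dB and their smallest $m$, the recovered SNR was 0.12 dB for the tuned Lasso, 0.45 dB for conventional Bagging, and 0.56 dB with a reduced ratio. Their theorems are upper bounds on the error. They do not compare these methods or identify the best ratio.

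Bühlmann and Yu [4] showed that Bagging smooths thresholding rules. When $s$, $m$ and $n$ are proportional, bagged Lasso estimators are described by fixed-point equations, obtained by statistical-physics and message-passing methods in [5], [6] and rigorously, for sampling without replacement, in [7]. Numerical solutions in [7] show improvements over the tuned Lasso. That Bagging imitates a posterior mean is an old heuristic [8, Ch. 8].

A separate line of work studies weak signals. The Lasso performs poorly on them [9]. Guo, Weng and Maleki [10] and Ghosh, Guo, Weng and Maleki [11] bound the second-order term of the minimax risk, which measures the best possible improvement over the zero estimator. In our notation, their moderate regime has $\mu\to\infty$ and $r\to0$, and their elastic-net guarantee falls short of their converse by a factor of order $\mu$. In [11] that guarantee also requires the SNR to vanish. Reeves, Xu and Zadik [12] show that, for very sparse signals, the improvement tends to zero below a sharp threshold.

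**As in [1], $L$ is the bootstrap size, $m$ is the number of measurements and $K$ is the number of estimates.** *(i)* We give explicit parameters with which Bagging comes within an explicit constant of the best possible improvement, at SNRs up to 0 dB. The constant tends to one as $r\to0$. *(ii)* We deduce that Bagging approximates the posterior mean. *(iii)* We compute the order of the improvement, optimized over all penalties, as a function of $L/m$ and $K$. To our knowledge, this is the first proof that the bagged Lasso can be Bayes optimal in this sense, and the first closed form for its optimal sampling ratio.

## II. Proposed Method: Bagging with a Prescribed Sampling Ratio

The entries of $A$ are i.i.d. $\mathcal N(0,1)$, and $z\sim\mathcal N(0,\sigma^2I)$ is independent of $A$. We scale so that $\|x^\star\|^2=\rho$ and $\sigma^2=1-\rho$. Thus $\mathrm{SNR}=\rho/(1-\rho)$ and $y\sim\mathcal N(0,I)$. Put
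$$\mathcal X=\{x:\|x\|_0\le s,\ \|x\|^2=\rho\},\qquad b=\sqrt{\rho/s},\qquad \epsilon=s/n,\qquad \ell=\log(1/\epsilon),$$
$$\mu^2=mb^2,\qquad m^*=\frac{2s\ell}{\rho},\qquad r=\frac m{m^*}=\frac{\mu^2}{2\ell},\qquad \Gamma=\frac\epsilon2e^{\mu^2}=\frac12\epsilon^{1-2r}.$$
A signal in $\mathcal X$ is *flat* if its non-zero entries are $\pm b$. We let $n\to\infty$ and assume throughout that, for a fixed $\gamma>0$,
$$n^\gamma\le s\le n^{1-\gamma},\qquad m\le n^{1/\gamma},\qquad \rho\le\tfrac12,\qquad \mu\to\infty,\qquad r\le\tfrac13-\gamma .$$

The *gain* of an estimator $\hat x$ is the fraction of the signal energy that it explains:
$$G=1-\mathbb E\|\hat x-x^\star\|^2/\rho .$$
The recovered SNR is $-10\log_{10}(1-G)\approx4.34\,G$ dB. Ratios of small gains are therefore ratios of recovered SNRs in dB, which is the comparison made in [1].

The estimator is that of [1]. Draw $K$ independent multisets $\mathcal I_k$, each consisting of $L$ uniform draws with replacement from the $m$ rows, and compute
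$$x^B=\frac1K\sum_{k=1}^K\arg\min_x\Big\{\lambda\|x\|_1+\tfrac12\|y[\mathcal I_k]-A[\mathcal I_k]x\|^2\Big\}.$$

We prescribe the parameters. Let $\phi$ be the standard normal density, and let $c_\star\in(0,1)$ solve
$$\frac{\sqrt c}{\mu^3}\,\phi\Big(\frac\mu{\sqrt c}\Big)=\Gamma\sqrt{1-c^2}.\tag{1}$$
The left side increases from zero and the right side decreases to zero, so the root is unique. Set
$$L=\Big\lceil\frac{mc_\star}{1-c_\star}\Big\rceil,\qquad \lambda=(m+2L)\,b,\qquad K\ge n/s.\tag{2}$$
Taking logarithms in (1) gives $\mu^2/c_\star=2(\ell-\mu^2)+O(\log\ell)$. Hence
$$c_\star\sim\frac r{1-2r},\qquad \frac Lm\sim\frac{r}{1-3r}=\frac m{m^*-3m}.$$

The intuition is as follows. Each bootstrap sample perturbs the correlation between $y$ and a column of $A$ by nearly Gaussian noise. A far Gaussian tail is locally exponential, so the averaged coefficient is locally an exponential function of that correlation. The posterior mean has the same form. The choice (2) matches both the rate and the level of the two exponentials.

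## III. Preliminaries

### A. Conventions

A sequence is *negligible* if it is $O(\log^{-D}n)$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. In error terms $O(n^{-D})$, the exponent $D$ is arbitrary. The symbol $\tilde O$ hides a fixed power of $\log n$, and $C$ denotes constants. We write $A_j$ for column $j$, $\operatorname{st}_\theta(v)=\operatorname{sign}(v)(|v|-\theta)_+$ for soft thresholding, and $S$ for a set of size $s$ that contains the support of $x^\star$.

For one bootstrap sample, let $\omega_i$ be the multiplicity of row $i$ divided by $L$. Put $\Omega=\operatorname{diag}(\omega)$ and $\|v\|_\omega^2=v^T\Omega v$. The estimate $\hat x$ from this sample minimizes
$$\mathcal L(x)=\tfrac12\|y-Ax\|_\omega^2+\theta\|x\|_1,\qquad\theta=\lambda/L.$$
We write $\Omega'$ and $\hat x'$ for a second sample, and define
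$$\tau^2=\frac1L+\frac1m,\qquad c=\frac L{L+m}=\frac1{m\tau^2},\qquad t=\frac\theta\tau,\qquad \nu_j=\frac{x_j^\star}\tau .$$
We always have $m/\log^2n\le L\le Cm$, so $\tau$ is negligible. The plain Lasso is included by taking $\omega_i=1/m$, $\theta=\lambda/m$, $\tau^2=1/m$ and $c=K=1$. Expanding the square gives
$$\rho G=\sum_j\big(2x_j^\star\,\mathbb E\hat x_j-\mathbb E(x_j^B)^2\big),\qquad 
\mathbb E(x_j^B)^2=\tfrac1K\mathbb E\hat x_j^2+(1-\tfrac1K)\mathbb E\hat x_j\hat x_j'\le\mathbb E\hat x_j^2.\tag{3}$$

### B. Gaussian tail moments

Let $Z,Z'$ be standard normal with correlation $c$. Put $\bar\Phi(v)=\mathbb P(Z>v)$, $\Psi_k(v)=\mathbb E(Z-v)_+^k$ and $J_c(t)=\mathbb E(Z-t)_+(Z'-t)_+$.

**Lemma 1.** *For $k=1,2$ we have $\Psi_k(v)\sim k!\,\phi(v)/v^{k+1}$ as $v\to\infty$. For all real $v$,*
$$|\Psi_k'(v)|\le C(1+v_+)\Psi_k(v),\qquad \Psi_2(v)\le(v_-+C)\Psi_1(v),\qquad -\Psi_1'(v)\ge v\Psi_1(v).$$
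*Uniformly for $|c|$ bounded away from $1$, as $t\to\infty$,*
$$J_c(t)\sim\frac{(1+c)^4\,e^{-t^2/(1+c)}}{2\pi\sqrt{1-c^2}\;t^4}.$$

*Proof.* For the asymptotic formulas, substitute $Z=v+p/v$, respectively $(Z,Z')=(t+p/t,\,t+p'/t)$, and use dominated convergence. The first two inequalities follow from continuity and the behavior at $\pm\infty$. For the third, when $v>0$, we have $\Psi_1(v)=\int_v^\infty\bar\Phi\le\int_v^\infty\phi(p)p^{-1}dp\le\bar\Phi(v)/v=-\Psi_1'(v)/v$. ∎

### C. Bootstrap weights and the restricted isometry property

Let $\xi=A^T\Omega y$. Let $\delta_k$ be the largest value of $|\|Ax\|_\omega^2-1|$ over $k$-sparse unit vectors. For $U\subseteq[n]$ put
$$M_U^2=\tau^2\sum_{j\in U}\mathbb E\operatorname{st}_t(\nu_j+Z)^2,\qquad M=M_{[n]}.$$

**Lemma 2.** *The following hold w.o.p.*

*(a) $\max_i\omega_i=\tilde O(\tau^2)$, $\ \|y\|_\omega^2=1+\tilde O(\tau)$, $\ \|\Omega y\|^2=\tau^2(1+\tilde O(\tau))$, and $\langle\Omega y,\Omega'y\rangle=\tau^2(c+\tilde O(\tau))$.*

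*(b) $\delta_k=\tilde O(\tau\sqrt k+\tau^2k)$ for all $k$.*

*(c) If $2\le t\le C\sqrt{\log n}$ and $U$ is fixed, then*
$$\|\operatorname{st}_{\theta-2\tau/t}(\xi_U)\|\le CM_U+\tilde O(\tau),\qquad \|\operatorname{st}_\theta(\xi_U)\|\ge M_U/C-\tilde O(\tau).$$

*Proof.* (a) The multiplicities $w_i$ are binomial with bounded mean, so they are at most $\log^2n$ w.o.p. We have $\sum w_i^2=L+2\sum_kY_k$, where $Y_k$ counts the earlier draws equal to draw $k$ and has conditional mean $(k-1)/m$. Azuma's inequality, stopped when a multiplicity exceeds $\log^2n$, gives $\sum w_i^2=L+L^2/m+\tilde O(\sqrt L)$. Given $w$, Hoeffding's inequality gives $\sum w_iw_i'=L^2/m+\tilde O(\sqrt L)$. Now apply Bernstein's inequality to the weighted sums of the $y_i^2$. For the plain Lasso only this last step is needed.

(b) For a fixed unit vector $x$, Bernstein's inequality bounds $|\|Ax\|_\omega^2-1|$ by $C(\|\omega\|_2\sqrt p+\|\omega\|_\infty p)$ except with probability $2e^{-p}$. Take $p=k\log^2n$, and use a union bound over supports and $\frac14$-nets.

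(c) Given $y$, the rows of $A$ are independent with laws $\mathcal N(y_ix^\star,I-x^\star x^{\star T})$. With $\tau'=\|\Omega y\|$, this gives
$$\xi=\|y\|_\omega^2\,x^\star+\tau'(I-x^\star x^{\star T})^{1/2}g,\tag{4}$$
where $g\sim\mathcal N(0,I_n)$ is independent of $(y,\Omega)$. So w.o.p. $\xi$ is within distance $\tilde O(\tau)$ of $\tau'(x^\star/\tau+g)$. For any threshold $t'$, the function $\|\operatorname{st}_{t'}(x_U^\star/\tau+g_U)\|$ is 1-Lipschitz in $g$. It is therefore within $\log n$ of its root mean square w.o.p. If $|t'-t|\le3/t$, Lemma 1 shows that this root mean square is within a constant factor of $M_U/\tau$. ∎

### D. Removing one column

Almost surely, each Lasso problem below has a unique solution, with at most $m$ non-zero entries [13]. Let $\hat x^{(j)}$ minimize $\mathcal L$ subject to $x_j=0$. Put
$$u=u(y)=\Omega(y-A\hat x^{(j)}),\qquad\zeta_j=\langle A_j,u\rangle .$$
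The vector $u$ is measurable with respect to the $\sigma$-field $\mathcal F_j$ generated by $y$, the other columns $A_{-j}$, and the bootstrap samples. Leave-one-column-out arguments of this kind appear in [15].

By duality, $u/\theta$ maximizes
$$\langle v,y\rangle-\tfrac\theta2v^T\Omega^+v\quad\text{over }v\in\operatorname{range}\Omega\text{ with }\|A_{-j}^Tv\|_\infty\le1,\tag{5}$$
where $\Omega^+$ is the pseudo-inverse. Thus the weighted residual is a projection of $\Omega^{1/2}y$ onto a convex set. It follows that
$$\mathcal V(h)=\min_{x:\,x_j=h}\{\mathcal L(x)-\theta|h|\}$$
is convex, that $\mathcal V'(h)=-\langle A_j,u(y-hA_j)\rangle$, and that $\mathcal V'$ is $\|A_j\|_\omega^2$-Lipschitz. Since $\hat x_j$ minimizes $\mathcal V(h)+\theta|h|$, for $h\ge0$ we have
$$\hat x_j>h\iff\langle A_j,u(y-hA_j)\rangle>\theta,\tag{6}$$
and symmetrically for negative values.

### E. Gordon's comparison inequality

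**Theorem 3** (see [14]). *Let the matrix $H$ and the vectors $g,g'$ have independent standard normal entries. For compact index sets, continuous $\psi$ and real $p$,*
$$\mathbb P\Big(\min_\beta\max_v\,v^TH\beta+\psi(\beta,v)<p\Big)\le2\,\mathbb P\Big(\min_\beta\max_v\,\|\beta\|g^Tv+\|v\|g'^T\beta+\psi(\beta,v)\le p\Big).$$

## IV. Theoretical Results for the Sampling Ratio and the Number of Estimates

### A. Performance of Bagging and the limit for all estimators

The *flat prior* is the uniform distribution on flat signals. It is a spike-and-slab prior with exactly $s$ non-zero entries. Under it, write $\bar x=\mathbb E[x^\star\mid A,y]$ and $\pi_j^\pm=\mathbb P(x_j^\star=\pm b\mid A,y)$.

**Theorem 4 (Limit for all estimators).** *Under the flat prior,*
$$\sum_j\mathbb E\big[(\pi_j^+)^2+(\pi_j^-)^2\big]\le(1+o(1))\,s\Gamma .$$
*Consequently $\mathbb E\|\bar x\|^2\le(1+o(1))\rho\Gamma$, and every estimator has gain at most $(1+o(1))\Gamma$ at some flat signal.*

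**Theorem 5 (Bagging: gain for general sparse signals).** *Suppose that $\rho\,\epsilon^{r^2}$ is negligible. With the parameters (2),*
$$\inf_{x^\star\in\mathcal X}G\ \ge\ (1-o(1))\sqrt{1-c_\star^2}\;\Gamma .$$

The hypothesis holds if $r$ is bounded away from zero, and more generally if $r^2\log n/\log\log n\to\infty$. It also holds for every $r$ if the SNR is negligible.

**Corollary 6 (Bagging and the posterior mean).** *In the setting of Theorem 5, under the flat prior,*
$$\mathbb E\|x^B-\bar x\|^2\le\Big(1-\sqrt{1-c_\star^2}+o(1)\Big)\,\mathbb E\|\bar x\|^2 .$$
*If $r\to0$, the right side is $o(\mathbb E\|\bar x\|^2)$, and the worst-case gain of Bagging on $\mathcal X$ is asymptotically the largest possible.*

*Proof.* Every estimator $\tilde x$ has average gain $(\mathbb E\|\bar x\|^2-\mathbb E\|\tilde x-\bar x\|^2)/\rho$. Combine Theorems 4 and 5. ∎

The next theorem shows what is lost with other parameters. Its suprema range over all penalties, including those for which the estimates nearly interpolate.

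**Theorem 7 (Bagging: dependence on $L/m$ and $K$).** *Let $\rho$ be fixed, let $m/m^*\to r\in(0,\frac13)$, and let $x^\star$ be flat.*

*(a) The plain Lasso satisfies $\sup_{\lambda>0}G=\epsilon^{(1-r)^2/(4r)+o(1)}$.*

*(b) Let $L/m\to a\in(\frac r{1-2r},\infty)$ and $K=\epsilon^{-\kappa+o(1)}$ with $\kappa\ge0$. Put $c=a/(1+a)$. Then Bagging satisfies $\sup_{\lambda>0}G=\epsilon^{\max(\chi_1,\chi_2)^2+o(1)}$, where*
$$\chi_1=\sqrt{(1+2a)(1+2ar)}-2\sqrt{ar(1+a)},\qquad \chi_2=\frac{1-\kappa-cr}{2\sqrt{cr}} .$$

*(c) We have $\chi_1^2\ge1-2r$, with equality exactly when $a=r/(1-3r)$.*

### B. Proof of Theorem 4

We use a block prior, as in [11], and a second-moment calculation related to [12].

**Reduction to one block.** Generate the flat prior by drawing $s$ disjoint random blocks of $N=\lfloor n/s\rfloor$ coordinates, and then one position and one sign in each block. By Jensen's inequality, revealing the blocks can only increase the sum in the theorem. The sum then equals $s\,\mathbb E\pi$, where $\pi$ is the posterior probability of the true position and sign in the first block. By symmetry, take this block to be $\{1,\dots,N\}$ and the truth to be $x_1^\star=b$.

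Let $\mathcal G$ be generated by $y$ and the matrix $A'$ of columns outside the block. Let $\Lambda$ be the conditional density of $A_1$ given $\mathcal G$, relative to $\mathcal N(0,I_m)$. Then
$$\pi=\frac{\Lambda(A_1)}{2\sum_{j\le N}Y_j},\qquad Y_j=\frac{\Lambda(A_j)+\Lambda(-A_j)}2 .$$
Put $V=\mathbb E[\Lambda(A_1)\mid\mathcal G]$. Given $\mathcal G$, the variables $Y_2,\dots,Y_N$ are i.i.d. and non-negative, with mean 1 and second moment at most $V$. For $\eta\in(0,1)$, their sum is therefore below $(1-\eta)(N-1)$ with conditional probability at most $\exp(-\eta^2(N-1)/(2V))$. Since $e^{-p}\le p^{-2}$ and $\pi\le1$,
$$\mathbb E\pi\le\frac{\mathbb EV}{2(1-\eta)(N-1)}+\frac{4\,\mathbb EV^2}{\eta^4(N-1)^2}.$$
As $\Gamma\to0$ and $\eta$ is arbitrary, it suffices to prove
$$\mathbb EV^2\le(1+o(1))e^{2\mu^2}.\tag{7}$$

**Two posterior samples.** Write $y=A'x'+\tilde\sigma e$, where $x'$ is the signal outside the block and $\tilde\sigma^2=\sigma^2+b^2=1-\|x'\|^2$. The standard normal vectors $e$ and $A_1$ have entrywise correlation $b/\tilde\sigma$, and they are jointly independent of $(A',x')$. The density of a pair with correlation $\beta$, relative to an independent pair, is the Mehler kernel
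$$\mathcal M_\beta(v,v')=(1-\beta^2)^{-m/2}\exp\frac{2\beta\langle v,v'\rangle-\beta^2(\|v\|^2+\|v'\|^2)}{2(1-\beta^2)} .$$
So $\Lambda(v)=\mathbb E[\mathcal M_{b/\tilde\sigma}(e,v)\mid\mathcal G]$. Integrating a product of two kernels over their common Gaussian argument multiplies their parameters. Hence
$$V=\mathbb E[\mathcal M_\beta(e_1,e_2)\mid\mathcal G],\qquad\beta=b^2/\tilde\sigma^2,$$
where $e_1,e_2$ are conditionally independent copies of $e$ given $\mathcal G$. Note that $m\beta^2\le4\mu^4/m\to0$. Put $X=\langle e_1,e_2\rangle/\tilde\sigma^2-m$. Jensen's inequality gives
$$\mathbb EV^2\le(1+o(1))\,e^{2\mu^2}\,\mathbb Ee^{h_0X},\qquad h_0=\frac{2b^2}{1-\beta^2}.\tag{8}$$

**An exponential moment.** Let $Q$ be the law under which $y\sim\mathcal N(0,I)$ is independent of $A'$. Let $\mathcal R_x$ be the likelihood ratio against $Q$ when $x'=x$. A change of measure and the Cauchy–Schwarz inequality give
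$$(\mathbb Ee^{hX/2})^2\le\mathbb E_{x_1,x_2}\mathbb E_Q\big[\mathcal R_{x_1}\mathcal R_{x_2}e^{hX}\big].$$
Here $x_1,x_2$ are independent draws from the prior of $x'$, and $e_k=(y-A'x_k)/\tilde\sigma$ on the right.

The inner expectation factors over rows. Put $q=\langle x_1,x_2\rangle\in[-\frac12,\frac12]$. Gaussian integration shows that, for one row, the measure $\mathcal R_{x_1}\mathcal R_{x_2}\,dQ$ has mass $1/(1-q)$. After normalization, it makes $(e_1,e_2)$ a standard normal pair with correlation $\tilde\sigma^2/(1-q)$. (To check this, integrate over the independent variables $A'(x_1+x_2)/2$ and $A'(x_1-x_2)/2$.) For small $h>0$, each row therefore contributes at most
$$(1-q)^{-1}\exp\Big(\frac{hq}{1-q}+Ch^2\Big)\le\exp\big(\tfrac32q_++Ch^2\big).$$
We used $-\log(1-q)\le(2\log2)\,q$ on $[0,\frac12]$.

Now $mq_+\le\mu^2B$, where $B\sim\operatorname{Bin}(s-1,1/(2N))$ counts the blocks on which $x_1$ and $x_2$ agree. Moreover $\mathbb Ee^{3\mu^2B/2}\le\exp(s\epsilon^{1-3r})$. Take $h=\ell^{-2}$, which exceeds $2h_0$. Jensen's inequality gives
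$$\log\mathbb Ee^{h_0X}\le\frac{h_0}h\big(Cmh^2+s\epsilon^{3\gamma}\big)=O\big(\mu^2h+\epsilon^{3\gamma}/h\big)\to0 .$$
With (8), this proves (7). The remaining claims follow from $\bar x_j=b(\pi_j^+-\pi_j^-)$. ∎

### C. Coordinates of a bootstrapped estimate

The gain is polynomially small, so we need moments with small *relative* error.

**Lemma 8.** *Suppose that $2\le t\le C\sqrt{\log n}$ and that $M$ is negligible. Uniformly in $j$, the following hold.*

*(a) W.o.p., $\|A\hat x^{(j)}\|_\omega$ is negligible.*

*(b) For $k=1,2$, $\ \mathbb E(\hat x_j)_\pm^k=(1+o(1))\tau^k\Psi_k(t\mp\nu_j)+O(n^{-D})$.*

*(c) If $j\notin S$, $L\le Cm$ and $ct^2\to\infty$, then $\mathbb E\hat x_j\hat x_j'=(2+o(1))\tau^2J_c(t)$.*

*Proof.* **Sparsity.** Let $\bar M=CM+\tau\log^Cn$ be the bound in Lemma 2(c), and put $k_0=\lceil6(t\bar M/\tau)^2\rceil$. Then $\tau^2k_0$ is negligible, so $\delta=\delta_{2k_0}$ is negligible w.o.p. By Lemma 2(c), the set $U=\{i:|\xi_i|>\theta-\tau/t\}$ has at most $(t\bar M/\tau)^2$ elements.

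Let $\tilde x$ minimize $\mathcal L$ over $k_0$-sparse vectors, with or without the constraint $x_j=0$. Let $T$ be its support, and put $f=(A_T^T\Omega A_T-I)\tilde x_T$. Stationarity on $T$ reads $\xi_i-\tilde x_i-f_i=\theta\operatorname{sign}\tilde x_i$. Hence
$$|\tilde x_i|+(\theta-|\xi_i|)_+\le(|\xi_i|-\theta)_++|f_i|,\qquad i\in T.$$
Since $\|f\|\le\delta\|\tilde x\|$, the left side has Euclidean norm at most $2\bar M$. So $\|\tilde x\|\le2\bar M$ and $|T\setminus U|\le4(t\bar M/\tau)^2$. Thus $|T|<k_0$, and no change of a single allowed coordinate improves $\tilde x$. It therefore satisfies all the optimality conditions. We conclude that $\hat x$ and $\hat x^{(j)}$ are $k_0$-sparse with norm at most $2\bar M$. This gives (a).

**Size of a coordinate.** By (6), $\hat x_j=0$ if $|\zeta_j|\le\theta$. Otherwise $\hat x_j$ has the sign of $\zeta_j$, and $|\mathcal V'(\hat x_j)-\mathcal V'(0)|=|\zeta_j|-\theta$. The Lipschitz bound on $\mathcal V'$, and monotonicity of the subdifferential in the other coordinates, give
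$$(1+\delta)\hat x_j^2\ge\big(\mathcal V'(\hat x_j)-\mathcal V'(0)\big)\hat x_j\ge\|A(\hat x-\hat x^{(j)})\|_\omega^2\ge(1-\delta)\hat x_j^2 .$$
So w.o.p.
$$\hat x_j=(1+O(\delta))\operatorname{st}_\theta(\zeta_j).\tag{9}$$

**Law of $\zeta_j$.** Put $\tilde z=z+x_j^\star A_j$ and $\sigma_j^2=\sigma^2+x_j^{\star2}$. Given $\mathcal F_j$,
$$A_j\sim\mathcal N\big(x_j^\star\tilde z/\sigma_j^2,\ (\sigma^2/\sigma_j^2)I\big).$$
By (a) and Lemma 2(a), $\|u-\Omega y\|/\tau$ is negligible w.o.p. By (a) and Bernstein's inequality, so is $\langle\tilde z,u\rangle-\sigma_j^2$. Hence, on an $\mathcal F_j$-measurable event of overwhelming probability, $\zeta_j/\tau$ is conditionally normal with mean $\nu_j$ and variance $\sigma^2/\sigma_j^2$, both up to negligible relative errors.

If $|\nu_j|\le\log n$, then $1-\sigma^2/\sigma_j^2$ is negligible, and (b) follows from (9) and the bound on $\Psi_k'$. If $|\nu_j|>\log n$, then $t=o(|\nu_j|)$. The moment with the correct sign is then $(1+o(1))|x_j^\star|^k$ and the other is $O(n^{-D})$, which again gives (b). Exceptional events contribute $O(n^{-D})$, because $|\hat x_j|\le\|y\|_\omega^2/(2\theta)$ and $|\zeta_j|\le\|A_j\|_\omega\|y\|_\omega$ have polynomially bounded moments.

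For $j\notin S$, the pair $(\zeta_j,\zeta_j')/\tau$ is conditionally centered normal. By Lemma 2(a), it has unit variances and correlation $c$, up to negligible errors. Separating the four sign patterns gives
$$\mathbb E\hat x_j\hat x_j'=(2+o(1))\tau^2J_c(t)-(2+o(1))\tau^2J_{-c}(t)+O(n^{-D}).$$
Finally, $J_{-c}(t)/J_c(t)\le Ce^{-2ct^2}\to0$, and $\tau^2J_c(t)\ge n^{-C}$. ∎

### D. Proof of Theorem 5

Put $\nu=b/\tau=\mu\sqrt c$ and $d=\mu/\sqrt c$. Rounding $L$ changes $c_\star$ by a negligible relative amount, so (1) holds for $c$ up to a factor $1+o(1)$. The choice (2) gives
$$t=\nu+d=(1+c)d,\qquad \nu d=\mu^2,\qquad d^2=2(1-2r)\ell+O(\log\ell),\qquad \frac1s\sum_{j\in S}\nu_j^2=\nu^2 .$$
Also $\nu^{-2}=\tilde O(1)$ and $t^2/2=d^2/2+\mu^2+\mu^4/(2d^2)\ge(1+r^2)\ell-O(\log\ell)$. Therefore
$$M_0^2:=2n\tau^2\Psi_2(t)=\frac{2\rho\,\Psi_2(t)}{\epsilon\nu^2}=\tilde O(\rho\epsilon^{r^2})$$
is negligible, and $M^2\le M_S^2+M_0^2$.

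Take any sequence of signals in $\mathcal X$. By passing to subsequences, it suffices to treat two cases: $M_S$ is negligible, or $M_S\ge\log^{-D}n$ for some fixed $D$.

**Case 1: $M_S$ is negligible.** Lemma 8 applies, and its additive errors are absorbed because $\tau,\rho,\Gamma\ge n^{-C}$. Put $F(v)=v\Psi_1(t-v)$. Note that $\Psi_2(d)=O(F(\nu)/\mu^2)=o(F(\nu))$.

Fix $j\in S$ and let $v=|\nu_j|$. Its term in (3), divided by $\tau^2$, is at least
$$(2-o(1))F(v)-(1+o(1))\Psi_2(t-v)-3v\Psi_1(t+v)-2\Psi_2(t+v).$$
The last two terms are $O(\Psi_2(t))=o(F(\nu))$, because $4v(p-v)_+\le p_+^2$. By Lemma 1, the quantity $\Psi_2(t-v)$ is

- at most $\Psi_2(d)=o(F(\nu))$ if $v\le\nu$;
- at most $CF(v)/\mu^2$ if $\nu\le v\le t-d/2$;
- at most $F(v)$ if $v>t-d/2$.

So the term is at least $(2-o(1))\tilde F(v)-o(F(\nu))$, where $\tilde F=F$ on $[0,t-d/2]$ and $\tilde F=F/3$ beyond.

We claim that, uniformly in $v\ge0$,
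$$\frac{\tilde F(v)}{F(\nu)}\ge1+q(v)-o(1),\qquad q(v)=\frac{\mu^2}2\Big(\frac{v^2}{\nu^2}-1\Big).\tag{10}$$
Let $w=d(v-\nu)\ge-\mu^2$, so that $q=w+w^2/(2\mu^2)$. There are four ranges.

- If $w\le-2$, then $1+q\le1+w/2\le0$.
- If $-2\le w\le10$, the left side is $e^w+o(1)$, and $q=w+o(1)$.
- If $10\le w\le d^2/2$, the bound $-\Psi_1'(p)\ge p\Psi_1(p)$ shows that the left side is at least $e^{w/2}\ge1+w+w^2$.
- If $w>d^2/2$, then $\Psi_1(t-v)\ge\max(\Psi_1(d/2),v-t)\ge v\Psi_1(d/2)/(2t)$. The left side is then at least $v^2e^{d^2/4}/(6t\nu)$. This exceeds $v^2/c\ge1+q$, since $d^2\ge\ell/2$.

This proves (10). The average of $q(|\nu_j|)$ over $S$ is zero. So the coordinates in $S$ contribute at least $(2-o(1))s\tau^2F(\nu)$ to (3).

Apply Lemma 8 to the other coordinates, noting that $ct^2\ge\mu^2\to\infty$, and divide by $\rho=s\tau^2\nu^2$. With $f=\Psi_1(d)/\nu$, we obtain
$$G\ge(2-o(1))f-(2+o(1))\frac{J_c(t)+\Psi_2(t)/K}{\epsilon\nu^2}.$$
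Lemma 1 and (1) give $f\sim\Gamma\sqrt{1-c^2}$. Since $t^2/(1+c)=d^2+\mu^2$, they also give
$$\frac{J_c(t)}{\epsilon\nu^2}\sim\frac{f^2e^{-\mu^2}}{\epsilon\sqrt{1-c^2}}\sim\frac f2 .$$
As $K\epsilon\ge1$, the term containing $K$ is $O(\Psi_2(d)/\nu^2)=o(f)$. Hence $G\ge(1-o(1))f$, as required.

**Case 2: $M_S\ge\log^{-D}n$.** We show that a single estimate already has gain far above $\Gamma$. The tool is a weighted version of the optimistic-rate inequality of [16]. Put $R(x)^2=\sigma^2+\|x-x^\star\|^2$. We claim that, for some negligible $\Delta$, w.o.p.
$$\mathcal L(x)\ge(1-\Delta)R(x)-\tfrac12-\Delta\qquad\text{for all }\|x\|\le1/\theta.\tag{11}$$

Write $y-Ax=H\beta$, with $H=[A,z/\sigma]$ and $\beta=(x^\star-x,\sigma)$, so that $\|\beta\|=R(x)$. For all $v\in\operatorname{range}\Omega$,
$$\tfrac12\|H\beta\|_\omega^2\ge v^TH\beta-\tfrac12v^T\Omega^+v.$$
Condition on $\Omega$ and apply Theorem 3, with $\|v\|\le1$ and with $-(1-\Delta)R(x)$ included in $\psi$. In the comparison problem choose $v=\Omega g$. Apart from the included term, its value is
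$$\big(R(x)-\tfrac12\big)\|g\|_\omega^2+\|\Omega g\|\,\langle g',\beta\rangle+\theta\|x\|_1 .$$
W.o.p., $\|g\|_\omega^2=1+\tilde O(\tau)$ and $\tau'=\|\Omega g\|=\tau(1+\tilde O(\tau))$. The last two terms are at least
$$-\tilde O(\tau)-\|\operatorname{st}_\theta(\tau'g'_{[n]})\|\,\|x\|.$$
As in Lemma 2(c), $\|\operatorname{st}_\theta(\tau'g'_{[n]})\|\le CM_0+\tilde O(\tau)$ w.o.p. Since $\|x\|\le R(x)+1$, this proves (11).

W.o.p. $\|\hat x\|\le1/\theta$, so (11) applies to $\hat x$. Comparing $\hat x$ with the vector $\operatorname{st}_\theta(\xi_S)/(1+\delta_s)$, supported on $S$, gives
$$\mathcal L(\hat x)\le\tfrac12\|y\|_\omega^2-\frac{\|\operatorname{st}_\theta(\xi_S)\|^2}{2(1+\delta_s)} .$$
Here $\delta_s=\tilde O(1)$, because $s\tau^2=\rho/\nu^2=\tilde O(1)$. By Lemma 2(c) and (11), $R(\hat x)^2\le1-\log^{-D'}n$ w.o.p., for some fixed $D'$. The moment bounds used in Lemma 8 then give $\mathbb E\|\hat x-x^\star\|^2\le\rho-\frac12\log^{-D'}n$. By convexity, the same bound holds for $x^B$. Thus $G\ge\log^{-D'}n\gg\Gamma$. ∎

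### E. Proof of Theorem 7

We treat the Lasso as the case $c=1$, $\kappa=0$. In both (a) and (b) we have $c>r/(1-r)$. Also $m=sn^{o(1)}$ and $\tau^2=n^{o(1)}/s$. By symmetry, all flat signals have the same gain.

Let $\chi_1$ be the positive root of
$$2(\chi+\sqrt{cr})^2=(1+c)(1+\chi^2).\tag{12}$$
Solving gives the formula in (b). For $c=1$ it gives $\chi_1=\chi_2=(1-r)/(2\sqrt r)$.

By Cauchy–Schwarz, the left side of (12) is at most $2(1+c)(\chi^2+r)$. So $\chi_1^2\ge1-2r$, with equality exactly when $c=r/(1-2r)$. This proves (c). It also gives $(\chi_1+\sqrt{cr})^2\ge(1+c)(1-r)>1$.

Put $t_0=\sqrt{2\ell}$. Given any sequence of penalties, pass to a subsequence along which $t/t_0\to\alpha\in[0,\infty]$.

**Large penalties: $\alpha>1$.** If $\alpha=\infty$, then (4) shows that $\|\xi\|_\infty\le\theta$ w.o.p. So $\hat x=0$ w.o.p., and $G\le O(n^{-D})$.

If $1<\alpha<\infty$, put $\chi=\alpha-\sqrt{cr}>0$. Then $M^2=\epsilon^{\alpha^2-1+o(1)}+\epsilon^{\chi^2+o(1)}$ is negligible. Lemma 8 and (3) give
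$$G=\epsilon^{\chi^2+o(1)}-\epsilon^{2\alpha^2/(1+c)-1+o(1)}-\epsilon^{\alpha^2+\kappa-1+o(1)} .$$
The second exponent minus the first is strictly increasing in $\chi$ and vanishes at $\chi_1$. The third minus the first is strictly increasing and vanishes at $\chi_2$. Hence $G<0$ if $\chi<\max(\chi_1,\chi_2)$. Otherwise $G\le\epsilon^{\chi^2+o(1)}$, with equality if $\chi>\max(\chi_1,\chi_2)$. The threshold corresponds to a value $\alpha>1$, so this range yields the stated exponent.

**Small penalties: $\alpha\le1$.** It remains to show that $G<0$ here. By Theorem 4 and Cauchy–Schwarz, this holds if $\mathbb E\|x^B\|^2\ge5\rho\Gamma$. Since $c>r/(1-r)$ is equivalent to $(1-c)/(1+c)<1-2r$, it suffices to prove, for every small fixed $\eta>0$,
$$\mathbb E\|x^B\|^2\ge\epsilon^{(1-c)/(1+c)+O(\eta)}.\tag{13}$$
Fix $j\notin S$, and put $\theta_1=(1+\eta)t_0\tau\ge\theta$.

*Step 1: norm bounds.* W.o.p.,
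$$\|A_{-j}^Tv\|_\infty\ge(1-\eta)t_0\|v\|\qquad\text{for all }v\in\mathbb R^m.\tag{14}$$
This is a standard property of Gaussian polytopes [17]. To prove it, take a $1/(2\sqrt m)$-net of the sphere with $e^{O(m\log m)}$ points. Each point has $\|A_{-j}^Tv\|_\infty<(1-\eta)t_0+1$ with probability at most $\exp(-s\epsilon^{-\eta})$. All columns have norm at most $2\sqrt m$ w.o.p., so a union bound gives (14).

By duality, (14) implies that $Ax=y$ has a solution with $\|x\|_1\le\sqrt m$. Hence $\|\hat x\|_1\le\sqrt m$. Also $\|A\hat x\|_\omega\le2\|y\|_\omega$. By Lemma 2(b), $\delta_k\le\frac12$ for $k=\lfloor m/\log^Cn\rfloor$. Splitting $\hat x$ into blocks of $k$ entries, in decreasing order of magnitude, gives
$$\|\hat x\|\le C\|A\hat x\|_\omega+C\|\hat x\|_1/\sqrt k=\tilde O(1).$$
On the exceptional event use $\|\hat x\|\le\sqrt n\|y\|/\sigma_{\min}(A)$, which has a polynomially bounded fourth moment because $n\ge2m$. Thus
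$$\mathbb E\|\hat x\|^2\le n^{o(1)},\qquad \mathbb E\hat x_j^2\le n^{-1+o(1)}.$$

*Step 2: many coordinates outside $S$ are selected.* The norm $\|\hat x\|_1$ is non-increasing in $\theta$. Lemma 8, applied at $\theta_1$, therefore gives $\mathbb E\|\hat x\|_1\ge\sqrt s\,\epsilon^{3\eta}$. For the Lasso, this yields $\mathbb E\|\hat x\|^2\ge(\mathbb E\|\hat x\|_1)^2/m\ge\epsilon^{7\eta}$, which is (13). From now on $c<1$.

Averaging over the flat prior and using Theorem 4,
$$\mathbb E\|\hat x_S\|_1=\sum_i\mathbb E\,|\hat x_i|(\pi_i^++\pi_i^-)\le n^{o(1)}\sqrt{s\Gamma}.$$
For small $\eta$, this is $o(\sqrt s\,\epsilon^{3\eta})$. So $\mathbb E|\hat x_j|\ge\sqrt s\,\epsilon^{3\eta}/(2n)$. Let $p=\mathbb P(\hat x_j\ne0)$. Cauchy–Schwarz and the bound $\|\hat x\|_0\le m$ give
$$\epsilon^{1+7\eta}\le p\le\epsilon^{1+o(1)}.$$

*Step 3: length and direction of the residual.* Put $t_u=\theta/\|u\|$. By (6), $p=2\,\mathbb E\bar\Phi(t_u)$. By (5) and (14), $t_u\ge(1-\eta)t_0$ w.o.p. Together with the lower bound on $p$, these facts imply
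$$\mathbb P\big(t_u\le(1+4\eta)t_0\big)\ge\epsilon^{10\eta}.\tag{15}$$

Comparing the maximizers of (5) at two penalties shows that $\langle u/\theta,y\rangle$ is non-increasing in $\theta$. At $\theta_1$, Lemma 8(a) gives $\langle u,y\rangle=1+o(1)$. Hence w.o.p.
$$\frac{\langle u,y\rangle}{\|u\|\|y\|}\ge\frac{(1-o(1))\,t_u}{\theta_1\sqrt m}\ge(1-3\eta)\sqrt c.\tag{16}$$

*Step 4: a test event.* Put $\beta=4c/(1+c)^2$, and define
$$B=\{\langle A_j,y\rangle>t_0\sqrt{\beta m}\},\qquad E_0=B\cap\{\langle A_j,u\rangle>\theta\}.$$
Then $\mathbb P(B)=\epsilon^{\beta+o(1)}$. Given $\mathcal F_j$, the two inner products are centered normal, with correlation equal to the left side of (16). A joint upper tail increases with the correlation, by Slepian's inequality. So (15) and (16) give
$$\mathbb P(E_0)\ge\epsilon^{\beta+(1-\sqrt{c\beta})^2/(1-c)+O(\eta)}=\epsilon^{\beta/2+1/(1+c)+O(\eta)} .$$

Let $h=m^{-1/2}$, and let $E_h$ be the event $E_0$ with $y$ replaced by $y-hA_j$. On $E_h$, the event $B$ holds, and $\hat x_j>h$ by (6). Translating the noise gives
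$$\mathbb P(E_h)=\mathbb E\Big[\mathbb 1_{E_0}\exp\Big(-\frac{h\langle A_j,z\rangle}{\sigma^2}-\frac{h^2\|A_j\|^2}{2\sigma^2}\Big)\Big]\ge n^{-o(1)}\,\mathbb P(E_0),$$
because the exponent is $O(\log^{2/3}n)$ w.o.p. Hence
$$\mathbb E[(\hat x_j)_+\mathbb 1_B]\ge s^{-1/2}\epsilon^{\beta/2+1/(1+c)+O(\eta)} .$$

The correlation in (16) is positive, so $\mathbb P(\hat x_j<0,\,B)\le p\,\epsilon^{\beta+o(1)}+O(n^{-D})$. By Step 1 and Cauchy–Schwarz,
$$\mathbb E[(\hat x_j)_-\mathbb 1_B]\le s^{-1/2}\epsilon^{\beta/2+1+o(1)},$$
which is of smaller order for small $\eta$.

The event $B$ does not depend on the bootstrap samples. Therefore
$$\mathbb E(x_j^B)^2\ge\frac{(\mathbb E[\hat x_j\mathbb 1_B])^2}{\mathbb P(B)}\ge s^{-1}\epsilon^{2/(1+c)+O(\eta)} .$$
Summing over $j\notin S$ proves (13). ∎

### F. Choosing the parameters

The following conclusions concern flat signals at fixed $r$ and $\rho$.

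**Sampling ratio.** The ratio $L/m\sim m/(m^*-3m)$ attains the optimal exponent $1-2r$. Every other limiting ratio covered by Theorem 7 loses a power of $n/s$. In particular, for $m<m^*/4$ a reduced ratio beats conventional Bagging by a polynomial factor, even when the latter has its best penalty. For $m^*/4<m<m^*/3$, the optimal ratio exceeds one.

**Advantage over the Lasso.** The gain of tuned Bagging exceeds that of the tuned Lasso by the factor
$$(n/s)^{(1-3r)^2/(4r)+o(1)}.$$
The exponent grows as measurements become scarcer, and it tends to zero as $m$ approaches $m^*/3$.

**Number of estimates.** At the optimal ratio, the optimal exponent is reached exactly when $\chi_2\le\chi_1$, that is, when
$$\kappa\ge\frac{(1-r)(1-3r)}{1-2r}.$$
Further estimates do not change the exponent. With $K=n^{o(1)}$, every ratio covered by Theorem 7 has a worse exponent than the Lasso. The adequacy of $K=30$ in [1], where $n/s=4$, therefore does not persist as $n/s$ grows.

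## V. Numerical Values

Table I evaluates the formulas of Section IV. We ran no new simulations.

**Table I.** Exponent $e$ in the gain $(s/n)^{e+o(1)}$, with tuned penalty and $K\ge n/s$. Smaller is better. The last column is the fraction of the limit $\Gamma$ guaranteed by Theorem 5.

| $m/m^*$ | Lasso | Bagging, $L/m=1$ | Bagging with (2), and the limit | Optimal $L/m$ | Fraction of $\Gamma$ |
|---|---|---|---|---|---|
| 0.05 | 4.513 | 1.402 | 0.900 | 0.06 | 0.998 |
| 0.10 | 2.025 | 1.006 | 0.800 | 0.14 | 0.992 |
| 0.15 | 1.204 | 0.773 | 0.700 | 0.27 | 0.977 |
| 0.20 | 0.800 | 0.615 | 0.600 | 0.50 | 0.943 |
| 0.25 | 0.563 | 0.500 | 0.500 | 1.00 | 0.866 |
| 0.30 | 0.408 | 0.412 | 0.400 | 3.00 | 0.661 |

The experiments in [1] have $n=200$, $s=50$ and $\rho=\frac12$, which give $m^*/4\approx69$. There, reducing the ratio improved the recovered SNR by 24% at $m=50$, by about 1–2% at $m=75$ and $m=100$, and not at all from $m=125$ onward. This agrees with the theory, but only qualitatively: that problem is small and its signals are not flat.

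## VI. Conclusion

With scarce measurements, the bagged Lasso at sampling ratio about $m/(m^*-3m)$ explains nearly as much of a sparse signal as any estimator can guarantee. As $m/m^*\to0$, under the hypothesis of Theorem 5, it computes the posterior mean. The tuned Lasso falls short by a power of $n/s$, and so does conventional Bagging except at $m=m^*/4$.

The results have a definite scope. All the optimal gains tend to zero, so they describe the leading term of the recovered SNR, which is the second-order term of the mean squared error. The prescription (2) uses $s$ and $\rho$. We have not treated non-Gaussian sensing matrices, SNRs above 0 dB, or $m\ge m^*/3$, and Theorem 7 does not cover ratios $a\le r/(1-2r)$.
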